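# A Short Proof of the Convergence Rate of Multi-scale FISTA

Claude

*Autonomous unpublished manuscript*

**— with the constant as originally stated**

## ABSTRACT

Multi-scale FISTA is an accelerated proximal-gradient method whose metric may shrink between iterations. Qin, Huang, Chandramouli, He and Kumar state that its error after $k$ iterations is at most $C/(k+2)^2$, with an explicit constant $C$. We give a self-contained proof consisting of one telescoping sum and one scalar inequality. The idea is to compare the iterates with a point slightly short of the minimizer. For the step length $1/L(f)$, which the original argument uses implicitly, this gives exactly the stated bound. The same proof gives an explicit bound for every backtracking run. An example shows that the bound must depend on the step length.

**Categories and Subject Descriptors**

G.1.6 [**Numerical Analysis**]: Optimization

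**Keywords**

FISTA, variable metric, backtracking, convergence rate

## 1. INTRODUCTION

### 1.1 Multi-scale FISTA

Sparse kernel logistic regression minimizes $F=f+g$, where $f$ is a smooth convex loss and $g$ is an $\ell_1$ penalty. Qin et al. [8] solve this problem by running FISTA [1], the composite form of Nesterov's method [6], in a decreasing sequence of metrics $H_k$. Their Theorem 1 asserts that

$$F(y_k)-F(x^*)\le \frac{C}{(k+2)^2},\qquad C=4\big(F(y_0)-F(x^*)\big)+2L(f)\|x^*-y_0\|_{H_0}^2. \tag{1}$$

Here $x^*$ is a minimizer and $L(f)$ is the Lipschitz constant of $\nabla f$.

### 1.2 Earlier proofs

The argument in [8] lists modifications to a proof of Tseng [10], with the step length taken to be $1/L(f)$. It ends with the estimate $t_k\ge (k+2)/2$ for the momentum parameters. That estimate is valid when the sequence starts at $t_0=1$, but it fails for the algorithm of [8], which starts at $t_1=1$. The usual estimate $t_k\ge(k+1)/2$ gives the denominator $(k+1)^2$. The resulting bound does not imply (1), since $F(y_0)-F(x^*)$ can be arbitrarily small compared with the other term of $C$.

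The closest complete analysis is that of Bonettini, Porta and Ruggiero [2]. They allow more general metrics and state their rate for rational momentum parameters. Their proof passes through a subgradient optimality condition, a three-point inequality, a one-step recursion and a lemma on summable perturbations. Its best denominator is $(k+1)^2$.

For a fixed metric, short proofs of the classical rate appear in [3, 10] and, for smooth objectives, in [4, Section 4.5]. Gutman and Peña [5] obtain bounds against an arbitrary reference point by an induction on convex conjugates. Suh et al. [9, Theorem 5.5] obtain the tight denominator $k^2+5k+2$ by performance estimation, for a fixed metric, a fixed step and rational momentum parameters. None of these results states (1) for the algorithm of [8].

### 1.3 Contribution

We prove (1) at the step length $1/L(f)$ for every $k\ge1$, together with its extension to backtracking. The proof invokes no outside result beyond elementary properties of convex functions. It uses no subgradients, conjugates or sequence lemmas, and it does not treat small $k$ separately.

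The telescoping step, Lemma 1, is a compressed form of the classical argument. Its convex combination comes from [10], its use of the curvature of the model follows [3], and fixed-metric versions of its conclusion are in [5, 10]. For the classical fixed-metric $(k+1)^2$ bound, it is no simpler than the best existing proofs. Our claim of simplicity concerns the full statement (1), for which we know of no earlier complete proof.

What we add is the passage from that step to (1). We move the reference point a fraction $4/(k+2)^2$ of the way from $x^*$ to $y_0$, and use the inequality $t_k+1/(t_k+1)\ge(k+2)/2$. Testing a bound along a segment ending at $x^*$ is a familiar device (see [7]), but we have not seen it used for this purpose.

Section 2 states the algorithm and the theorem, Section 3 concludes, and Section 4 contains the whole proof.

## 2. THE OPTIMIZATION ALGORITHM

### 2.1 The iteration and its rate

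Let $f,g:\mathbb R^m\to\mathbb R$ be convex, let $f$ have an $L(f)$-Lipschitz gradient, and let $x^*$ minimize $F=f+g$. Let $H_0,H_1,\dots$ be symmetric positive definite matrices, which may depend on the iterates, and write $\|v\|_H^2=v^THv$. The model at iteration $k$ and its minimizer are

$$Q_\mu(x;x_k)=f(x_k)+\langle\nabla f(x_k),x-x_k\rangle+g(x)+\frac1{2\mu}\|x-x_k\|_{H_k}^2,$$

$$p_\mu(x_k)=\arg\min_x Q_\mu(x;x_k).$$

---

**Algorithm 1** Multi-scale FISTA [8]

1. Choose $y_0\in\mathbb R^m$, $\mu_0>0$ and $\eta\in(0,1)$. Put $x_1=y_0$ and $t_1=1$.
2. For $k=1,2,\dots$, let $\mu_k$ be the first $\mu$ in the list $\mu_{k-1},\eta\mu_{k-1},\eta^2\mu_{k-1},\dots$ with $F(p_\mu(x_k))\le Q_\mu(p_\mu(x_k);x_k)$. Then put

$$y_k=p_{\mu_k}(x_k),\qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad x_{k+1}=y_k+\frac{t_k-1}{t_{k+1}}(y_k-y_{k-1}).$$

---

Set $t_0=0$. For all $k\ge1$, the construction gives $\mu_k\le\mu_{k-1}$ and

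$$F(y_k)\le Q_{\mu_k}(y_k;x_k), \tag{2}$$

$$t_k\ge1,\qquad t_k^2-t_{k-1}^2=t_k. \tag{3}$$

**THEOREM 1.** *If $H_{k-1}\succeq H_k$ for all $k\ge1$, then Algorithm 1 satisfies*

$$F(y_k)-F(x^*)\le\frac{4\mu_1\big(F(y_0)-F(x^*)\big)+2\|x^*-y_0\|_{H_0}^2}{\mu_k\,(k+2)^2}\qquad(k\ge1). \tag{4}$$

*In particular, (1) holds when the accepted step length is $1/L(f)$, or any larger constant.*

PROOF. Given in Section 4. □

### 2.2 The role of the step length

The following remarks relate (4) to (1). None of them is used in the proof.

**Some condition on the step is necessary.** Take $f(x)=x^2/2$, $g=0$, $y_0=1$ and $H_k=1+2^{-k}$, so that $C=6$. Take $\mu_0=10$ and $\eta=10^{-3}$. The first trial step is rejected, and $\mu_k=0.01$ is accepted from then on. Since $x_2=y_1$, we have $y_2\ge0.99^2$. Hence $F(y_2)>0.48>6/16$, contrary to (1).

The same failure occurs for the penalized logistic loss, from any non-optimal start and with any prescribed metrics. For each fixed $k$ we have $y_k\to y_0$ as $\mu_0\to0$, whereas $C$ does not depend on $\mu_0$.

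**Accepted steps.** Suppose that $H_k\succeq cI$ for all $k$, with $c>0$. The standard inequality

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12L(f)\|y-x\|^2$$

shows that every $\mu\le c/L(f)$ passes the test. Thus $\mu_k\ge\min\{\mu_0,\eta c/L(f)\}$, and (4) is an $O(1/k^2)$ bound. If $c=1$ and $\mu_0=1/L(f)$, no step is rejected and (4) is exactly (1).

**Varying steps.** If the steps vary but stay at least $1/L(f)$, then (4) gives (1) with the first term of $C$ multiplied by $\mu_1/\mu_k$. For $k\ge13$ that term can be dropped altogether, by Lemma 1 with $u=x^*$. Indeed, $t_k-k/2$ increases and $t_{13}=7.5003\ldots$, so $t_k\ge(k+2)/2$ in this range. We do not know whether the factor $\mu_1/\mu_k$ is needed for $k\le12$.

## 3. CONCLUSION

Both terms of the constant in (1) come from one choice of reference point. Moving it from $x^*$ towards $y_0$ costs a fraction of the initial objective gap, which is the first term. The move also shortens the distance to $y_0$ by enough to give the second term the denominator $(k+2)^2$. The changing metric and the backtracking are handled together in a single inequality.

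## 4. PROOF OF THE RATE

Subtract a constant from $f$ so that $F(x^*)=0$. Then $F\ge0$.

**LEMMA 1.** *For every $u\in\mathbb R^m$ and $k\ge1$,*

$$\mu_kF(y_k)\le\mu_1F(u)+\frac{\|y_0-u\|_{H_0}^2}{2t_k^2}. \tag{5}$$

PROOF. Put

$$u_k=\Big(1-\frac1{t_k}\Big)y_{k-1}+\frac1{t_k}u,\qquad d_k=t_k(y_k-u_k),\qquad d_0=y_0-u.$$

Then $t_k(x_k-u_k)=d_{k-1}$. For $k=1$ both sides equal $y_0-u$, and for $k\ge2$ both equal $(t_{k-1}-1)(y_{k-1}-y_{k-2})+y_{k-1}-u$.

The function $h(x)=Q_{\mu_k}(x;x_k)-\frac1{2\mu_k}\|x-y_k\|_{H_k}^2$ is $g$ plus an affine function, so it is convex. Since $y_k$ minimizes the model, for $0<\varepsilon\le1$ we have

$$h(y_k)\le Q_{\mu_k}\big(y_k+\varepsilon(u_k-y_k);x_k\big)\le h(y_k)+\varepsilon\big(h(u_k)-h(y_k)\big)+O(\varepsilon^2).$$

Letting $\varepsilon\to0$ gives $h(y_k)\le h(u_k)$. By (2), and because $f$ lies above its tangent at $x_k$,

$$F(y_k)\le h(y_k)\le h(u_k)\le F(u_k)+\frac{\|d_{k-1}\|_{H_k}^2-\|d_k\|_{H_k}^2}{2\mu_kt_k^2}.$$

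Convexity and (3) give $t_k^2F(u_k)\le t_{k-1}^2F(y_{k-1})+(t_k^2-t_{k-1}^2)F(u)$. As $F\ge0$ and both $\mu_k$ and $H_k$ are nonincreasing, it follows that

$$2\mu_kt_k^2F(y_k)+\|d_k\|_{H_k}^2\le2\mu_{k-1}t_{k-1}^2F(y_{k-1})+\|d_{k-1}\|_{H_{k-1}}^2+2\mu_1(t_k^2-t_{k-1}^2)F(u).$$

Summing over the first $k$ iterations, with $t_0=0$, gives (5). □

**LEMMA 2.** *For every $k\ge1$,*

$$t_k+\frac1{t_k+1}\ge\frac{k+2}2.$$

PROOF. Equality holds at $k=1$. For consecutive terms $t>s\ge1$ we have $(t+1)(s+1)\ge2(t+s)$, because $(t-1)(s-1)\ge0$. Hence, by (3),

$$\frac1{s+1}-\frac1{t+1}\le\frac{t-s}{2(t+s)}=\frac t{t+s}-\frac12=t-s-\frac12.$$

So $t_k+1/(t_k+1)$ grows by at least $1/2$ at each step. □

PROOF OF THEOREM 1. Let $\tau=(k+2)/2$. Lemma 2 gives $t_k+1\ge\tau$, and therefore also $t_k\ge\tau-1/\tau$. Choose

$$u=x^*+\frac{y_0-x^*}{\tau^2}.$$

By convexity $F(u)\le F(y_0)/\tau^2$. Moreover,

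$$\frac{\|y_0-u\|_{H_0}}{t_k}=\frac{\tau-1/\tau}{t_k}\cdot\frac{\|y_0-x^*\|_{H_0}}{\tau}\le\frac{\|y_0-x^*\|_{H_0}}\tau.$$

Substituting into (5) yields

$$\mu_kF(y_k)\le\frac{\mu_1F(y_0)+\frac12\|y_0-x^*\|_{H_0}^2}{\tau^2},$$

which is (4). If $\mu_1=\mu_k\ge1/L(f)$, then (1) follows. □
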